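\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Adaptive Consensus of High Order Unknown Nonlinear Agents with Guaranteed Performance under Byzantine Attacks on Switching Robust Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed adaptive controller with prescribed performance is given for unknown nonlinear agents of order at least two under Byzantine attack. At every instant, up to $F$ of an agent's neighbor readings may be arbitrary. The digraph may switch without dwell time, provided it stays strongly $(2F+1)$-robust with respect to a fixed set of agents that measure the leader exactly. The input matrices are positive definite, and the leader and its derivatives are bounded, but no bounds on them are known. The only network data used are $F$ and a bound on the number of agents. From any initial state and for all $t\geq0$, the tracking error of each non-faulty agent stays within a prescribed distance of a decaying free response fixed by its own initial error. It therefore stays in a prescribed funnel if it starts well inside. The inputs are continuous, and their bounds do not depend on the attack or the switching. For integrator chains of a common order with matched uncertainty, the whole state error can be driven to zero at a prescribed exponential rate. For piecewise constant digraphs, the robustness condition is also necessary for any well-posed protocol to withstand link attacks.
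\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{flock} can follow a few informed members because each bird trusts what it sees of its neighbors. Vehicle formations and robot teams under distributed cooperative control work in the same way. In engineered networks, however, links appear and disappear, sensors are spoofed, and some agents misbehave. A transient guarantee that is meant to keep such a team safe has to survive these events.

Adaptive leader tracking by unknown nonlinear agents on digraphs was developed in \cite{das,zhanglewis}. Funnel control \cite{irs} and prescribed performance control \cite{br08} add the requirement that the error respect a time-varying bound chosen in advance. Hashim \cite[Theorem~1]{hashim} combined the two lines for high order agents. That theorem asserts uniformly ultimately bounded (UUB) synchronization, with the neighborhood errors kept inside their performance bounds. It assumes a fixed strongly connected digraph, known input matrices, truthful links, and a gain inequality involving singular values of graph matrices.

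Approximation-free protocols for fixed leader-rooted digraphs are given in \cite{br17,kr22}, and funnels that shrink to zero are treated for undirected graphs in \cite{lts}. Switching topologies \cite{nhs} and event-based broadcasting \cite{gpkb} have been handled by modifying the performance functions of the neighborhood errors when these errors jump. All of these designs rely on truthful neighbors.

Resilient consensus removes this reliance by discarding extreme readings \cite{leblanc}. Its leader-follower versions cover time-varying graphs \cite{up,yi24} and moving leaders \cite{up19,rpp,dyn25}. For strict-feedback agents, a fuzzy adaptive design gives convergence to a neighborhood of the leader under Byzantine attacks \cite{msrfuzzy}. To our knowledge, no existing result enforces a performance bound at all times under such attacks when neither the agents nor the bounds on the leader are known.

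The two methods do not combine directly. Prescribed performance copes with unknown bounds through a barrier on the neighborhood error. An attacker can make that error jump across the barrier, even after extreme readings are discarded. Without the barrier, every agent needs a gain that matches the unknown speed of the leader. It must obtain this gain before its error has grown, and the attacker must be unable to withhold or inflate it.

This paper passes the gain through the motion of the agents. When the leader outruns the current gain, the agents that measure it make a deep and very short negative pulse in a derivative of their outputs. Every other agent follows its $(F+1)$-th smallest reading, and sets its gain from the lowest value it has reached. The attacker can neither block nor deepen a pulse. The pulses are finite in number, and their total area is below a constant chosen by the designer, whatever the leader does. The results are as follows.
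\begin{enumerate}
\item If the digraph is strongly $(2F+1)$-robust at almost every instant, the actual tracking errors obey prescribed bounds for all $t\geq0$. Both the digraph and the $F$ corrupted links per agent may change arbitrarily fast. The input bounds depend on neither (Theorem~\ref{thm1}).
\item For the agents of \cite{hashim} of order at least two, ultimate boundedness improves to exponential convergence of the whole state, under the same attacks and with bounded continuous inputs (Corollary~\ref{cor1}).
\item If a digraph that violates the condition is active on any interval, no well-posed protocol can guarantee an error bound under link attacks, even with known models and unlimited messages (Theorem~\ref{thm2}).
\end{enumerate}
The controller needs a fixed set of agents that measure the leader exactly, a common clock, $F$, and a bound on the number of agents. As in \cite{hashim}, and unlike \cite{kr22}, agents read output derivatives of their neighbors, and the first state equation is an integrator. Readings must be available link by link. No controller variable is exchanged.

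Several ingredients are borrowed. The local loop is the approximation-free design of \cite{br14}, with a vanishing funnel as in \cite{lts}. The graph condition is that of \cite{ms,up}. Trusting $F+1$ concordant neighbors is the principle of certified propagation \cite{koo}, and following a minimum with a positive offset is biased min-consensus \cite{zl}. The converse uses the doubling technique of \cite{flm}. The new part is the pulse adaptation and the all-time estimate it yields.

Section~\ref{sec2} fixes notation and the graph condition, and Section~\ref{sec3} states the problem. Section~\ref{sec4} introduces the performance bounds and the local loop. Section~\ref{sec5} contains the adaptive law and the theorems. Examples and conclusions follow in Sections~\ref{sec6} and~\ref{sec7}.

\section{Mathematical Identities and Basic Graph Theory}\label{sec2}

\subsection{Notation and a Comparison Lemma}

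The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $D=d/dt$, $v_+=\max\{v,0\}$ and $\operatorname{sat}(v)=\max\{-1,\min\{v,1\}\}$. The indicator of a set $I$ is $\mathbf 1_I$. The maximum or minimum of finitely many absolutely continuous functions is absolutely continuous. Almost everywhere (a.e.), its derivative equals that of any function attaining it.

\begin{lem}\label{lem1}
Let $v$ be absolutely continuous on $[a,b]$, $c\in\mathbb R$ and $\beta\geq0$. If $\dot v\leq-\beta$ a.e.\ on $\{v>c\}$, then $v(b)\leq\max\{c,\,v(a)-\beta(b-a)\}$.
\end{lem}
\begin{proof}
If $v>c$ on all of $[a,b]$, integrate. Otherwise integrate from the last time at which $v\leq c$.
\end{proof}

\subsection{Basic Graph Theory}

The followers form a set $\mathcal V$ with $|\mathcal V|\leq N$. A fixed nonempty subset $\mathcal P$ of \emph{pinned} agents measures the leader, and $\mathcal U=\mathcal V\setminus\mathcal P$. A digraph $\mathcal G(t)$ is given by the in-neighbor sets $\mathcal N_i(t)\subseteq\mathcal V\setminus\{i\}$, which are only required to be measurable in $t$.

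\begin{defn}[\cite{ms,up}]
A digraph is \emph{strongly $(2F+1)$-robust} (with respect to $\mathcal P$) if every nonempty $S\subseteq\mathcal U$ contains an agent $i$ with $|\mathcal N_i\setminus S|\geq2F+1$.
\end{defn}

For $F=0$ this says that every follower can be reached from a pinned one.

\section{Problem Formulation}\label{sec3}

Fix an integer $q\geq1$. Agent $i$ has order $n_i\geq q+1$, output $y_i=x_i^1\in\mathbb R^P$, and dynamics
\begin{equation}\label{plant}
\begin{aligned}
\dot x_i^k&=x_i^{k+1}, && 1\leq k\leq q,\\
\dot x_i^k&=f_i^k+G_i^kx_i^{k+1}, && q<k\leq n_i .
\end{aligned}
\end{equation}
Here $x_i^{n_i+1}=u_i\in\mathbb R^P$ is the input, and $f_i^k$, $G_i^k$ are unknown functions of $(t,x_i^1,\dots,x_i^k)$. The leader has output $y_0$, and $\delta_i=y_i-y_0$ is the tracking error.

\begin{assum}\label{as1}
The functions $f_i^k$, $G_i^k$ are measurable in $t$ and locally Lipschitz in the state, uniformly on bounded time intervals. On each bounded set of states they are bounded uniformly in $t\geq0$, and $v^\top G_i^kv\geq g\|v\|^2$ for all $v$ and $t$, with some $g>0$ depending on the set.
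\end{assum}

\begin{assum}\label{as2}
The signal $x_0=(y_0,\dot y_0,\dots,y_0^{(q)})$ is bounded and globally Lipschitz on $[0,\infty)$.
\end{assum}

\begin{assum}\label{as3}
$\mathcal G(t)$ is strongly $(2F+1)$-robust for a.e.\ $t$.
\end{assum}

None of the constants in Assumptions~\ref{as1} and~\ref{as2} is known. For a design constant $\lambda>0$, define
\begin{equation}\label{s}
s_i=(D+\lambda)^qy_i=\sum_{\nu=0}^q\binom q\nu\lambda^{q-\nu}x_i^{\nu+1},
\end{equation}
and $s_0=(D+\lambda)^qy_0$. Each agent knows $t$ and its own state. Pinned agents measure $s_0$ exactly. An agent $i\in\mathcal U$ has a reading $z_{ij}$ of $s_j$ for each $j\in\mathcal N_i(t)$, obtained for instance from the relative state.

A set $\mathcal R\subseteq\mathcal V$ of \emph{regular} agents obeys \eqref{plant} and runs the controller. The others are \emph{faulty} and behave arbitrarily. Put $\mathcal W=\mathcal R\cap\mathcal U$.

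\begin{defn}
An \emph{$F$-local attack} assigns to each $i\in\mathcal W$ a set $\mathcal A_i(t)\subseteq\mathcal N_i(t)$ that is measurable in $t$, contains all faulty neighbors, and has at most $F$ elements. For $j\in\mathcal A_i(t)$ the reading $z_{ij}(t)$ is given by an arbitrary measurable function. For the other neighbors, $z_{ij}(t)=s_j(t)$.
\end{defn}

The agents know neither $\mathcal R$ nor $\mathcal A_i(t)$. False readings need not be bounded or continuous. An attacker who reacts to the network produces such signals along any solution, so the estimates below cover that case too.

\section{Prescribed Performance}\label{sec4}

A performance function is a positive $C^1$ function $\rho$ with $-\ell\rho\leq\dot\rho\leq0$ for some $\ell>0$. The usual example is
\begin{equation}\label{rho}
\rho(t)=(\rho_0-\rho_\infty)e^{-\ell t}+\rho_\infty,\qquad\rho_0>\rho_\infty\geq0 .
\end{equation}
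We assume throughout that
\begin{equation}\label{alt}
\inf\rho>0\qquad\text{or}\qquad n_i=q+1\ \text{ for all }i\in\mathcal R .
\end{equation}
The normalized function $\varrho=\rho/\rho(0)\leq1$ satisfies
\begin{equation}\label{slow}
\varrho(\tau)\leq e^{\ell(t-\tau)}\varrho(t),\qquad0\leq\tau\leq t .
\end{equation}
The \emph{free response} of agent $i$ is
\begin{equation}\label{free}
\phi_i(t)=e^{-\lambda t}\sum_{\nu=0}^{q-1}\frac{t^\nu}{\nu!}\,\big((D+\lambda)^\nu\delta_i\big)(0).
\end{equation}
It solves $(D+\lambda)^q\phi_i=0$ with the initial data of $\delta_i$, and it is used only in the analysis. Given $\gamma\in(0,1)$, the objective is $\|\delta_i(t)-\phi_i(t)\|_\infty\leq\gamma\rho(t)$ for all $t\geq0$. Choose
\begin{equation}\label{eta}
\begin{gathered}
\lambda\geq\ell+1,\\
0<\eta\leq\min\Big\{\frac1{8N^2},\ \frac1{6\ell},\ \frac{\gamma\rho(0)}{102N^2(1+\lambda)^q}\Big\},
\end{gathered}
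\end{equation}
and define the decreasing tolerance
\begin{equation}\label{eps}
\varepsilon(t)=\eta\varrho(t)\big(1+\sqrt{\eta/t}\big),\qquad\varepsilon(0)=+\infty .
\end{equation}
Its integrable singularity will absorb arbitrary initial states.

Each agent keeps $s_i$ within $\varepsilon$ of a reference $r_i$ with $r_i(0)=0$, which is constructed in Section~\ref{sec5}. For $k=q+1,\dots,n_i$, let
\begin{equation}\label{control}
\begin{gathered}
e_i^{q+1}=s_i-r_i,\qquad e_i^k=x_i^k-\alpha_i^{k-1}\quad(k>q+1),\\
\alpha_i^k=-\frac{e_i^k}{b_i^k-\|e_i^k\|},\qquad u_i=\alpha_i^{n_i}.
\end{gathered}
\end{equation}
Here $b_i^{q+1}(t)=\min\{\varepsilon(t),\,1+2\|e_i^{q+1}(0)\|\}$, and $b_i^k=1+2\|e_i^k(0)\|$ for $k>q+1$. Since $b_i^{q+1}$ is constant near $t=0$, every $b_i^k$ is bounded and globally Lipschitz. The law is defined on the domain $\|e_i^k\|<b_i^k(t)$, which contains the initial state.

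\begin{lem}\label{lem2}
Let Assumption~\ref{as1} hold. Suppose that on $[0,\omega)$ the reference $r_i$ is Lipschitz with $\|r_i\|,\|\dot r_i\|\leq R$, and that $x_i$ solves \eqref{plant}, \eqref{control} in this domain. Then $\|x_i\|,\|u_i\|\leq C$ and $\|e_i^k\|\leq\bar\xi\,b_i^k$. The constants $C$ and $\bar\xi<1$ depend only on $R$, the design data, and the model and initial state of agent $i$.
\end{lem}
\begin{proof}
Drop the index $i$. ``Bounded'' refers to constants of the stated kind. The signal $s=r+e^{q+1}$ is bounded and $(D+\lambda)^qy=s$ is a stable filter, so $x^1,\dots,x^{q+1}$ are bounded. Put $\alpha^q=r-s+x^{q+1}$ and $e^{n+1}=0$. Then $e^{q+1}=x^{q+1}-\alpha^q$, and $\dot\alpha^q$ is bounded by \eqref{s}.

Suppose that $x^1,\dots,x^k$ and $\dot\alpha^{k-1}$ are bounded, where $q<k\leq n$. Then
\[
\dot e^k=G^k\alpha^k+d^k,\qquad d^k=f^k+G^ke^{k+1}-\dot\alpha^{k-1},
\]
and $\|d^k\|+|\dot b^k|\leq\bar d$ for a constant $\bar d$. The ratio $\xi=\|e^k\|/b^k$ has $\xi(0)<1/2$ and satisfies
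\[
b^k\dot\xi\leq\bar d-g\,\frac{\xi}{1-\xi}\qquad\text{a.e.\ on }\{\xi>0\}.
\]
By Lemma~\ref{lem1}, $\|\alpha^k\|=\xi/(1-\xi)\leq\max\{1,\bar d/g\}$. So $\xi$ stays away from $1$, and $\dot e^k$ is bounded. If $k<n$, then $\inf b^k>0$ by \eqref{alt}. Hence $\dot\alpha^k$ and $x^{k+1}=e^{k+1}+\alpha^k$ are bounded, and the induction continues.
\end{proof}

\section{Adaptive Reference Generation}\label{sec5}

The references are generated independently for each of the $P$ components. In the construction and in the proofs we fix one component and treat $s_i$, $r_i$ and $z_{ij}$ as scalars. Define
\[
K(h)=\frac{6h^3}{\eta},\qquad
\psi(v)=\begin{cases}\operatorname{sat}(v),&v\geq0,\\10N\operatorname{sat}(v),&v<0.\end{cases}
\]

\emph{Unpinned agents.} Let $L_i(t)$ be the $(F+1)$-th smallest reading of agent $i$, counted with multiplicity. Put $L_i=+\infty$ if there are fewer than $F+1$ readings. Starting from $r_i(0)=0$, the agent runs
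\begin{equation}\label{law}
\begin{aligned}
\dot r_i&=\kappa_i\,\psi\Big(\frac{\min\{\theta_i,\mu_i\}-r_i}{\varepsilon}\Big),\qquad\theta_i=L_i+2\varepsilon,\\
\kappa_i&=K\big(\max\{\mu_i,-\theta_i\}\big),\\
\mu_i(t)&=\max\Big\{1,\ \max_{0\leq\tau\leq t}\big(-r_i(\tau)\big)\Big\}.
\end{aligned}
\end{equation}
The adaptive variable $\mu_i$ records the greatest depth that $r_i$ has reached.

\emph{Pinned agents.} These agents divide time into epochs $[t_m,t_{m+1})$, starting from $t_0=0$. In epoch $m$, put
\begin{equation}\label{level}
h_m=\frac{2^m(1+|s_0(0)|)}{\varrho(t_m)},\quad T_m=\frac\eta{h_m^2},\quad K_m=K(h_m).
\end{equation}
Thus $h_m\geq2^m$, $h_{m+1}\geq2h_m$, $T_m\leq\eta$ and $K_mT_m=6h_m$. The monitor
\begin{equation}\label{monitor}
\dot w=\frac{K_m}2\operatorname{sat}\Big(\frac{s_0-w}{\eta\varrho}\Big),\qquad w(t_m)=s_0(t_m),
\end{equation}
tests whether the gain $K_m$ suffices. The epoch ends at the first time $t_{m+1}$, if there is one, at which
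\begin{equation}\label{event}
|s_0|\geq h_m\qquad\text{or}\qquad|s_0-w|\geq2\eta\varrho .
\end{equation}
Every regular pinned agent takes $r_i=r_0$. Here $r_0$ is the continuous function with $r_0(0)=0$ that is given in epoch $m$, with $\sigma=(t-t_m)/T_m$, by
\begin{equation}\label{pulse}
r_0(t)=\begin{cases}
(1-\sigma)r_0(t_m)-2\sigma h_m,&0\leq\sigma\leq1,\\
-2h_m,&1\leq\sigma\leq2,\\
(\sigma-2)s_0(t)-2(3-\sigma)h_m,&2\leq\sigma\leq3,\\
s_0(t),&\sigma\geq3 .
\end{cases}
\end{equation}
A new epoch may interrupt this pulse at any point. Since $r_0$ depends only on $s_0$ and the design data, all pinned agents compute the same signal without communicating.

\begin{lem}\label{lem3}
Under Assumption~\ref{as2} there are finitely many epochs, and $r_0$ is bounded and globally Lipschitz. In epoch $m$,
\begin{equation}\label{epoch}
|s_0|\leq h_m,\quad|s_0-w|\leq2\varepsilon,\quad-2h_m\leq r_0\leq h_m .
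\end{equation}
\end{lem}
\begin{proof}
We have $|s_0(t_0)|<h_0$ and, inductively, $|s_0(t_{m+1})|\leq h_m<h_{m+1}$. So each epoch has positive length. The bounds \eqref{epoch} follow from \eqref{event} and, by induction, from \eqref{pulse}.

Let $\Lambda$ be a Lipschitz constant of $s_0$. Suppose that epoch $m$ is reached with $2^m>\sup|s_0|$ and $3\cdot8^m/\eta\geq\Lambda+\eta\ell$. The function $v=|s_0-w|-\eta\varrho$ is negative at $t_m$, and $\dot v\leq\Lambda-K_m/2+\eta\ell\leq0$ a.e.\ on $\{v>0\}$. By Lemma~\ref{lem1}, $v\leq0$, so \eqref{event} never occurs and this epoch is the last. Hence $r_0$ consists of finitely many bounded Lipschitz pieces.
\end{proof}

The next lemma shows that the attacker cannot inflate the gains. It does not use the graph condition.

\begin{lem}\label{lem4}
Under Assumptions~\ref{as1} and~\ref{as2} and any $F$-local attack, the closed loop of the regular agents has a unique solution on $[0,\infty)$. It satisfies $|s_i-r_i|\leq\varepsilon$ for $i\in\mathcal R$. In epoch $m$, for $i\in\mathcal W$,
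\begin{equation}\label{apriori}
|r_i|\leq2h_m,\qquad\mu_i\leq2h_m,\qquad\kappa_i\leq8K_m .
\end{equation}
\end{lem}
\begin{proof}
At least one of the $F+1$ smallest readings is truthful, so
\begin{equation}\label{trim}
L_i\geq\min_{j\in\mathcal R}s_j .
\end{equation}
Order statistics are $1$-Lipschitz, $1/\varepsilon$ is locally bounded on $[0,\infty)$, and $\psi$ is bounded and Lipschitz. Together with \eqref{trim}, this shows that the closed-loop vector field is measurable in $t$, locally bounded, and locally Lipschitz in $(x_i,r_i,\mu_i)_i$ on the domain of \eqref{control}. The map $r_i\mapsto\mu_i$ is causal and $1$-Lipschitz in the supremum norm. Picard iteration therefore gives a unique maximal solution on some $[0,\omega)$. If $\omega<\infty$, its graph leaves every compact subset of the domain.

On $[0,\omega)$ we have $|s_j-r_j|\leq\varepsilon$ for all $j\in\mathcal R$, so \eqref{trim} gives
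\begin{equation}\label{low}
\theta_i\geq\min_{j\in\mathcal R}r_j+\varepsilon .
\end{equation}
Fix $t'<\omega$ in epoch $m$ and work on $[0,t']$, where $r_0\geq-2h_m$. Let $\underline r=\min_{i\in\mathcal W}r_i$. If $\underline r<-2h_m$, a minimizing agent has the lowest reference in $\mathcal R$. Then $\theta_i>r_i$ by \eqref{low}, and $\mu_i>r_i$, so $\dot r_i\geq0$. Lemma~\ref{lem1} applied to $-\underline r$ gives $\underline r\geq-2h_m$. Consequently $\mu_i\leq2h_m$, $-\theta_i\leq2h_m$ and $\kappa_i\leq K(2h_m)=8K_m$. If $r_i>2h_m$, then $r_i>\mu_i$ and $\dot r_i<0$. This proves \eqref{apriori} on $[0,\omega)$.

It follows that $|\dot r_i|\leq80NK_m$ for $i\in\mathcal W$. By Lemma~\ref{lem3}, all references and their derivatives have a bound $R$ that depends only on the leader and the design data. Lemma~\ref{lem2} now excludes $\omega<\infty$.
\end{proof}

The following estimate is used twice. It first spreads a pulse through the network, and then bounds the references from above.

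\begin{lem}\label{lem5}
Let Assumptions~\ref{as1}--\ref{as3} hold. Let $I=[a,a+T_m]\subset[t_m+T_m,t_{m+1})$ and $\bar\varepsilon=\varepsilon(a)$. Let $c$ be a $K_m$-Lipschitz function with $c\geq r_0$ on $I$. Suppose that either
\begin{enumerate}
\item[(i)] $c\equiv-2h_m$, or
\item[(ii)] $\mu_i(a)\geq h_m$ for all $i\in\mathcal W$.
\end{enumerate}
Then $r_i\leq c+4N^2\bar\varepsilon$ at time $a+T_m$, for all $i\in\mathcal W$.
\end{lem}
\begin{proof}
On $I$ we have $\varepsilon\leq\bar\varepsilon$. Since $a\geq T_m$,
\begin{equation}\label{epsbar}
\bar\varepsilon\leq\eta(1+h_m)\leq2\eta h_m,\quad\text{so}\quad4N^2\bar\varepsilon\leq h_m .
\end{equation}
Consider the Lyapunov function
\[
V=\sum_{i\in\mathcal W}(r_i-c)_+ .
\]
By \eqref{epoch} and \eqref{apriori}, $V(a)\leq4Nh_m$.

Take a time in $I$ at which $V>4N^2\bar\varepsilon$ and $\mathcal G(t)$ is strongly $(2F+1)$-robust. Put $c_0=c$, and list the references $r_i>c$, $i\in\mathcal W$, as $c_1\leq c_2\leq\cdots$. There are at most $N$ of them, and the largest exceeds $c+4N\bar\varepsilon$. Hence there is a first index $l\geq0$ with $c_{l+1}-c_l>4\bar\varepsilon$, and it satisfies $c_l\leq c+4(N-1)\bar\varepsilon$.

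Let $S=\{i\in\mathcal W:r_i>c_l\}$. Every regular agent outside $S$, pinned or not, has $r_j\leq c_l$. Some $i\in S$ has $2F+1$ neighbors outside $S$. At least $F+1$ of these are regular and are read truthfully, and their readings are at most $c_l+\bar\varepsilon$. Therefore
\[
\theta_i\leq c_l+3\bar\varepsilon<r_i-\bar\varepsilon ,
\]
which gives $\dot r_i=-10N\kappa_i$.

This agent has $\kappa_i\geq K_m$. In case (ii) the reason is that $\mu_i$ is nondecreasing. In case (i) it is that $-\theta_i\geq2h_m-4N\bar\varepsilon\geq h_m$, by \eqref{epsbar}.

The term of agent $i$ in $V$ thus has derivative at most $-10NK_m+K_m$. By \eqref{apriori}, every other term has derivative at most $9K_m$. Hence $\dot V\leq-NK_m$ a.e.\ on $\{V>4N^2\bar\varepsilon\}$. Since $NK_mT_m=6Nh_m\geq V(a)$, Lemma~\ref{lem1} gives $V(a+T_m)\leq4N^2\bar\varepsilon$.
\end{proof}

\begin{thm}\label{thm1}
Let Assumptions~\ref{as1}--\ref{as3} and conditions \eqref{alt} and \eqref{eta} hold. Let the regular agents apply \eqref{control} with the references \eqref{law}--\eqref{pulse}. Then, for all initial states and every $F$-local attack, the closed loop has a unique solution on $[0,\infty)$, and each $i\in\mathcal R$ has the following properties.
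\begin{enumerate}
\item[(a)] For all $t\geq0$ and $\nu=0,\dots,q-1$,
\begin{equation}\label{main}
\big\|\delta_i^{(\nu)}(t)-\phi_i^{(\nu)}(t)\big\|_\infty\leq\gamma\rho(t).
\end{equation}
For $\nu=q$ the same bound holds after a finite time $t^*$ that depends only on the leader and the design data.
\item[(b)] The input $u_i$ is continuous. The state, the input and the controller variables of agent $i$ have bounds that depend only on its own model and initial state, the leader, and the design data. In particular, the bounds do not depend on the attack or on $\mathcal G(\cdot)$.
\end{enumerate}
\end{thm}

\begin{proof}
Existence, uniqueness and (b) follow from Lemmas~\ref{lem2}--\ref{lem4}, since $u_i$ is a continuous function of $(t,x_i,r_i)$. To prove (a), we first show that
\begin{equation}\label{good}
|s_i(t)-s_0(t)|\leq18N^2\varepsilon(t)\quad\text{if }t_m+4T_m\leq t<t_{m+1}.
\end{equation}
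This is clear for pinned agents, because $r_0(t)=s_0(t)$. Fix such a $t$ and consider the agents in $\mathcal W$.

\emph{1) Every agent has learned the gain.} On $[t_m+T_m,t_m+2T_m]$ we have $r_0=-2h_m$. Lemma~\ref{lem5}(i) and \eqref{epsbar} give $r_i(t_m+2T_m)\leq-h_m$. From that time on,
\begin{equation}\label{learned}
\mu_i\geq h_m,\qquad\kappa_i\geq K_m\qquad(i\in\mathcal W).
\end{equation}

\emph{2) Upper bound.} Let $I=[t-T_m,t]$ and $\bar\varepsilon=\varepsilon(t-T_m)$. On $I$ we have $r_0=s_0$, $|s_0-w|\leq2\bar\varepsilon$ and $|\dot w|\leq K_m/2$. Lemma~\ref{lem5}(ii) with $c=w+2\bar\varepsilon$ gives
\[
r_i(t)\leq s_0(t)+(4N^2+4)\bar\varepsilon .
\]

\emph{3) Lower bound.} On $I$, let $v=w-3\bar\varepsilon-\min_{i\in\mathcal W}r_i$. When $v>0$, a minimizing agent has $r_i<s_0-\bar\varepsilon$, so its reference is the lowest in $\mathcal R$. Then $\theta_i\geq r_i+\varepsilon$ by \eqref{low}. Also $\mu_i\geq h_m\geq s_0>r_i+\varepsilon$ by \eqref{learned} and \eqref{epoch}. Thus $\dot r_i=\kappa_i\geq K_m$, and $\dot v\leq-K_m/2$ a.e.\ on $\{v>0\}$. Moreover $v(t-T_m)\leq3h_m=K_mT_m/2$. Lemma~\ref{lem1} gives $v(t)\leq0$, hence
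\[
r_i(t)\geq s_0(t)-5\bar\varepsilon .
\]
The two bounds and $|s_i-r_i|\leq\bar\varepsilon$ yield $|s_i(t)-s_0(t)|\leq9N^2\bar\varepsilon$. Since $t\geq4T_m$ and $\ell T_m\leq1/6$, we have $\bar\varepsilon\leq e^{1/6}\sqrt{4/3}\,\varepsilon(t)\leq2\varepsilon(t)$. This proves \eqref{good}.

\emph{4) The pulses have small area.} Let $J_m=[t_m,t_m+4T_m]$. At every time of epoch $m$, \eqref{epoch} and \eqref{apriori} give $|s_i-s_0|\leq3h_m+\varepsilon$. So, for all $t>0$ and $i\in\mathcal R$, whether or not pulses are interrupted,
\begin{equation}\label{all}
|s_i-s_0|\leq18N^2\varepsilon+\sum_m3h_m\mathbf 1_{J_m}.
\end{equation}
On $J_m$, \eqref{slow} gives $\varrho\geq e^{-2/3}\varrho(t_m)\geq\varrho(t_m)/2$. By \eqref{level},
\[
\int_{J_m}\frac{3h_m}{\varrho(\tau)}\,d\tau\leq\frac{24\eta}{h_m\varrho(t_m)}\leq24\eta\,2^{-m}.
\]
Next, $\sqrt{\eta/\tau}\leq1$ for $\tau\geq\eta$, and $\int_0^\eta\sqrt{\eta/\tau}\,d\tau=2\eta$. Hence
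\[
\int_0^te^{-(t-\tau)}\frac{\varepsilon(\tau)}{\varrho(\tau)}\,d\tau\leq\eta(2+2\eta)\leq3\eta .
\]
Put $E=102N^2\eta$. Substituting the last two bounds in \eqref{all} gives
\begin{equation}\label{area}
\int_0^te^{-(t-\tau)}\frac{|s_i-s_0|(\tau)}{\varrho(\tau)}\,d\tau\leq54N^2\eta+48\eta\leq E .
\end{equation}
No bound on the leader enters $E$.

\emph{5) The tracking error.} Put $\zeta_\nu=(D+\lambda)^\nu(\delta_i-\phi_i)$, so that $\zeta_q=s_i-s_0$. For $\nu<q$ we have $\dot\zeta_\nu=-\lambda\zeta_\nu+\zeta_{\nu+1}$ and $\zeta_\nu(0)=0$. By \eqref{slow} and $\lambda\geq\ell+1$,
\[
\frac{|\zeta_\nu(t)|}{\varrho(t)}\leq\int_0^te^{-(t-\tau)}\frac{|\zeta_{\nu+1}(\tau)|}{\varrho(\tau)}\,d\tau .
\]
Starting from \eqref{area}, descending induction gives $|\zeta_\nu|\leq E\varrho$ on $[0,\infty)$ for all $\nu<q$.

Let $t^*\geq\eta$ exceed $t_m+4T_m$ for all epochs of all components. For $t\geq t^*$, \eqref{good} gives $|\zeta_q|\leq36N^2\eta\varrho\leq E\varrho$ as well. Finally,
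\[
(\delta_i-\phi_i)^{(\nu)}=\sum_{l=0}^\nu\binom\nu l(-\lambda)^{\nu-l}\zeta_l ,
\]
and $(1+\lambda)^qE\varrho\leq\gamma\rho$ by \eqref{eta}. This proves (a).
\end{proof}

\begin{cor}\label{cor1}
In the setting of Theorem~\ref{thm1}, let $i\in\mathcal R$.
\begin{enumerate}
\item[(a)] We have $\|\delta_i(t)\|_\infty<\rho(t)$ for all $t\geq0$ whenever
\begin{equation}\label{init}
\max_{0\leq\nu<q}\frac{\|((D+\lambda)^\nu\delta_i)(0)\|_\infty}{(\lambda-\ell)^\nu}<(1-\gamma)\rho(0).
\end{equation}
\item[(b)] If $q=1$, condition \eqref{init} reads $\|\delta_i(0)\|_\infty<(1-\gamma)\rho(0)$, and no component of $\delta_i$ overshoots zero by more than $\gamma\rho(t)$.
\item[(c)] If all regular agents have order $q+1$ and $\rho$ is given by \eqref{rho}, then $\|x_i(t)-x_0(t)\|_\infty\leq\gamma\rho_\infty+O(e^{-\ell t})$ from every initial state. The value $\rho_\infty=0$ is allowed.
\end{enumerate}
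\end{cor}
\begin{proof}
Let $c$ be the left side of \eqref{init}. By \eqref{free} and \eqref{slow}, $\|\phi_i(t)\|_\infty\leq ce^{-\lambda t}e^{(\lambda-\ell)t}\leq c\varrho(t)$. With \eqref{main}, this gives (a). For $q=1$, each component of $\phi_i=e^{-\lambda t}\delta_i(0)$ keeps its sign, which gives (b). All derivatives of $\phi_i$ are $O(e^{-\ell t})$, which gives (c).
\end{proof}

As $\lambda\to\infty$, the left side of \eqref{init} tends to $\|\delta_i(0)\|_\infty$, uniformly on bounded sets of initial errors.

\begin{rem}[Comparison with \cite{hashim}]
An agent of \cite{hashim} of order $n\geq2$ has the form \eqref{plant} for every $q\leq n-1$. Its known invertible input matrix $G_i$ becomes the identity when one applies $u_i=G_i^{-1}\alpha_i^n$. The leader and graph hypotheses there imply Assumptions~\ref{as2} and~\ref{as3} with $F=0$. Corollary~\ref{cor1}(c) then gives the UUB conclusion of \cite[Theorem~1]{hashim} with a preassigned ultimate bound, which may be zero. The neighborhood errors are fixed linear combinations of the $\delta_i$, so they inherit \eqref{main} up to a constant factor. First order agents are not covered here.
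\end{rem}

We now turn to the necessity of Assumption~\ref{as3}. A \emph{protocol} is any family of causal deterministic local controllers, in which only the pinned agents access the leader. The controllers may know all models and graphs, read the full states of their in-neighbors, and receive arbitrary messages from them. An attack replaces all data on a corrupted link. A protocol is \emph{well posed} if every network wired from finitely many copies of the controlled agents and admissible leaders has a unique maximal solution, which ends in finite time only if some plant state, controller state or input is unbounded. The protocol above is well posed: the proof of Lemma~\ref{lem4} applies with $h_m$ replaced by the largest level among the leaders.

\begin{thm}\label{thm2}
Suppose that on an interval $[a,b]$, $a<b$, the digraph is constant and not strongly $(2F+1)$-robust. Fix a well-posed protocol, the initial states, and $M>0$. Then there are a leader satisfying Assumption~\ref{as2} and an $F$-local attack without faulty agents under which either $\|\delta_i(b)\|_\infty\geq M$ for some $i$, or some state or input becomes unbounded by time $b$.
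\end{thm}
\begin{proof}
Choose a nonempty $S\subseteq\mathcal U$ with $|\mathcal N_i\setminus S|\leq2F$ on $[a,b]$ for all $i\in S$. Split $\mathcal N_i\setminus S$ into sets $C_i^1$ and $C_i^2$ of size at most $F$. Take two leaders $y_{0,1}$ and $y_{0,2}$ that satisfy Assumption~\ref{as2}, agree on $[0,a]$, and have $\|y_{0,1}(b)-y_{0,2}(b)\|_\infty=2M$. They may differ by a smooth step.

Wire a network from one copy of $S$ and two copies of $\mathcal V\setminus S$. An agent in copy $p\in\{1,2\}$ receives its data from its neighbors in $S$ and in copy $p$, and from $y_{0,p}$ if it is pinned. Links inside $S$ are unchanged. An agent $i\in S$ receives its outside data from copy $1$ before time $a$. During $[a,b]$ it receives the data of $j\in C_i^p$ from copy $p$. By uniqueness, the two copies agree up to time $a$.

For each $p$, the set $S$ together with copy $p$ is then a trajectory of the original network with leader $y_{0,p}$. In it, only the links from $C_i^{3-p}$ to $i\in S$ are corrupted, so the attack is $F$-local. If the solution ends by time $b$, a signal is unbounded in one of the two trajectories. Otherwise, for $i\in S$, the value $y_i(b)$ is common to both and lies at distance at least $M$ from one of the leaders.
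\end{proof}

For piecewise constant digraphs, Assumption~\ref{as3} is therefore necessary and sufficient for a well-posed protocol to achieve \eqref{main} for all admissible leaders and $F$-local attacks. Robustness of a union of digraphs over time, which suffices for constant references \cite{up}, does not suffice here. The converse concerns link attacks. If only a fixed set of agents can lie, weaker conditions may be enough; compare \cite{yi24}.

\begin{rem}[Design parameters and limitations]
The constant $\lambda$ shapes the free response, and $\eta$ sets the distance from it. The constants in \eqref{eta} are conservative. A pulse changes $r_0$ at a rate of order $h_m^3/\eta$, so the inputs are bounded but can be very large, and saturation is not treated.

Measurable noise of size $\varepsilon/2$ on the truthful readings is tolerated if $\varepsilon/2$ replaces $\varepsilon$ in $b_i^{q+1}$. Indeed, the estimates use only $|z_{ij}-r_j|\leq\varepsilon$ and $|s_i-r_i|\leq\varepsilon$. Noise in the measurement of the leader is not covered, because the pinned agents must pulse together.
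\end{rem}

The controller of agent $i$ is implemented as follows.
\begin{enumerate}
\item[Step 1.] Choose $q$, $\rho$ and $\gamma$, and then $\lambda$ and $\eta$ by \eqref{eta}. Set $r_i(0)=0$ and compute the $b_i^k$.
\item[Step 2.] Form $s_i$ from \eqref{s} and $\varepsilon$ from \eqref{eps}.
\item[Step 3.] Update $r_i$ by \eqref{level}--\eqref{pulse} if $i$ is pinned, and by \eqref{law} otherwise.
\item[Step 4.] Apply \eqref{control} and return to Step 2.
\end{enumerate}

\section{Examples}\label{sec6}

The examples are direct applications of the theorems, not simulations. Let $\mathcal P=\{1,2,3\}$, $\mathcal U=\{4,5\}$, $N=5$ and $F=1$, and consider the digraphs
\[
\begin{array}{lll}
\mathcal G_1: & \mathcal N_4=\{1,2,3\}, & \mathcal N_5=\{1,2,4\},\\
\mathcal G_2: & \mathcal N_4=\{2,3,5\}, & \mathcal N_5=\{1,2,3\},\\
\mathcal G_3: & \mathcal N_4=\{2,3,5\}, & \mathcal N_5=\{1,2,4\}.
\end{array}
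\]

\textbf{Example 1 (Exact synchronization under attack):} Take the five third order agents of \cite[Example~1]{hashim}. Their nonlinearities are smooth, with bounded dependence on time, so Assumption~\ref{as1} holds. Let the leader be any signal that is bounded together with its first three derivatives. With $q=2$, $\rho(t)=5e^{-0.6t}$ and $\gamma=0.1$, the values $\lambda=1.6$ and $\eta=2.9\times10^{-5}$ satisfy \eqref{eta}.

Both $\mathcal G_1$ and $\mathcal G_2$ are strongly $3$-robust. Let the network switch between them in any measurable way, and let one reading of each unpinned agent be falsified at every instant. Then $|\delta_i-\phi_i|\leq0.5e^{-0.6t}$ for all $t\geq0$, the state errors are $O(e^{-0.6t})$, and the inputs are bounded uniformly over all such attacks.

\textbf{Example 2 (Loss of robustness):} The digraph $\mathcal G_3$ differs from $\mathcal G_1$ in one link, and each unpinned agent still has three neighbors. However, each has only two neighbors outside $S=\{4,5\}$. By Theorem~\ref{thm2}, if $\mathcal G_3$ is active on an interval, however short, then no well-posed protocol guarantees a finite error bound for all admissible leaders and attacks.

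\section{Conclusion}\label{sec7}

Prescribed performance of the actual tracking errors has been established for unknown nonlinear agents of order at least two, under $F$-local Byzantine attacks and arbitrary switching among strongly $(2F+1)$-robust digraphs. Finitely many short pulses, started by a fixed set of agents that measure the leader exactly, replace all knowledge of the leader's bounds. The input bounds are independent of the attack. For piecewise constant digraphs and link attacks, the graph condition cannot be weakened. First order agents, noisy or switching links to the leader, and input constraints are left for future work.

\end{document}
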